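# Near-Square-Root Regret without Smoothness for Periodic Nonlinear Systems with Noisy Sensors and Actuators

Claude

*Autonomous unpublished manuscript*

Regret guarantees for learning to control a nonlinear system usually require smooth dynamics whose arguments are measured exactly. We study nonlinear autoregressive systems on a torus, with known bounded continuous costs and Gaussian noise of known level in the dynamics, the sensor and the actuator. For arbitrary measurable dynamics and sensor maps, an optimistic controller attains regret $\sqrt T\exp(O(\log T\log\log\log T/\log\log T))$ on a single trajectory, against every causal policy. No excitation or observability condition is needed. The rate is optimal up to the constant in the exponent, already for second-order systems with four hidden coordinates and any fixed number of bounded derivatives. The upper bound comes from a theorem for arbitrary hidden state spaces, which assumes a transition density bounded above and below and Fourier decay in the measured variables only. For the periodic form of the FALCON model with Sobolev order $m>3d/2$, that theorem gives regret $T^{1/2+d/(2m-d)+\varepsilon}$ for every $\varepsilon>0$. The rates are asymptotic, and the controller is not computationally efficient.

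---

A wing in a turbulent wake is observed through a few noisy pressure sensors and moved by imperfect actuators. Most of the variables that determine the next gust are never measured, and the flow may depend on them in a very irregular way. A theory of learning-based control for such systems should say how much these hidden variables cost.

Lale et al. [1] introduced FALCON, which fits a Fourier model to a short history of inputs and outputs and plans with model predictive control (MPC). Their main theorem bounds the regret by $\tilde O(\sqrt T+\epsilon'T)$, where $\epsilon'$ depends on the smoothness of the dynamics. It requires the next output to be a Sobolev function of the measured history plus noise. It also requires a planner that is stabilizing, persistently exciting and Lipschitz in its model. The benchmark is that same planner supplied with the true model.

Other guarantees for nonlinear control assume that the state is measured. They rely on kernel structure [2,3] or on excitation conditions [4,5]. For measured states and Sobolev transition densities, Hu and Simchi-Levi [6] recently determined the episodic minimax exponent, which exceeds $1/2$ at every finite smoothness.

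Hidden states have been studied mainly in finite partially observable Markov decision processes. With positive transition probabilities and rank conditions, Xiong et al. [7] obtain regret $\tilde O(T^{2/3})$ against the optimal policy. Russo et al. [8] obtain $\tilde O(\sqrt T)$ when a full-rank sensor model is known. Episodic guarantees for optimistic maximum likelihood also require observations that reveal the state [9]. Another approach is to learn policies that use a finite window of observations [10].

In this article we allow the hidden state space to be arbitrary and unknown, and we assume neither smoothness in the hidden variables nor that the sensors reveal them. Under the density bounds and exponential Fourier decay stated in Methods, the regret exceeds $\sqrt T$ by a factor of at most $\exp(O(\mathcal L(T)))=T^{o(1)}$, where

$$\mathcal L(T)=\frac{\log T\,\log\log\log T}{\log\log T}.$$

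We also show that a factor of this form is necessary. To our knowledge, neither bound has appeared in the literature.

## Results

### Two families of systems

All signals are read modulo $2\pi$. All noises are independent and Gaussian with covariance $\sigma^2I$, where $\sigma>0$. Write

$$s_t=(y_t,\dots,y_{t-h+1},u_t,\dots,u_{t-h+1})$$

for the measured history, which has dimension $d=h(d_y+d_u)$. Write $X_t=(x_t,\dots,x_{t-h+1})$ for a history of hidden variables. The first family is

$$(x_{t+1},y_{t+1})=F(X_t,s_t)+e_t. \tag{1}$$

Without hidden coordinates, (1) is the periodic form of the model in [1]. In the second family, the controller reaches the plant only through noisy channels:

$$z_{t+1}=F(z_t,\dots,z_{t-h+1},\tilde u_t,\dots,\tilde u_{t-h+1})+e_t,\qquad \tilde u_t=u_t+\xi_t,\qquad y_t=g(z_t)+v_t. \tag{2}$$

### Channel noise replaces smoothness

For (2), we obtain regret $\sqrt T e^{O(\mathcal L(T))}$ with $F$ and $g$ unknown and merely measurable (Corollary 5). Every algorithm suffers $\sqrt T e^{\Omega(\mathcal L(T))}$ on some system with $h=2$ and four hidden coordinates, even if $g$ is known and $F$ has $m$ bounded derivatives (Theorem 6). For these systems, finite smoothness can affect only the constant in the exponent, and $\tilde O(\sqrt T)$ regret is impossible.

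For (1), suppose that $F$ has Sobolev order $m>3d/2$ in $s_t$, uniformly in $X_t$. Then the regret is at most $T^{1/2+d/(2m-d)+\varepsilon}$. This bound has no linear term, and its exponent does not depend on the hidden coordinates.

### Why hidden variables cost little

The likelihood of $n$ consecutive blocks of data is a product of $n$ integral operators on the hidden space. These operators range over an infinite-dimensional family. We show that their scalar products nevertheless lie close to one fixed linear space, whose dimension is $e^{o(n)}$ under exponential Fourier decay.

Each system has a few dominant hidden directions, and a product that leaves them often is negligible. The remaining terms form a polynomial in a list of scalar parameters. The coefficients of this polynomial do not depend on the system, and it has few monomials. Since the predictor forgets its past after $n=O(\log T)$ blocks, exploration reduces to a linear problem of dimension $T^{o(1)}$.

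## Discussion

Relative to Theorem 5 of [1], our guarantee removes the linear term and the assumptions on excitation and on the planner. It admits hidden variables and holds against every causal policy.

These gains have a price. We work on a torus with bounded costs, so compactness takes the place of the stability assumptions. We need nondegenerate noise. Our controller searches a large finite set of models and plans exactly, so it lacks the computational efficiency of FALCON. The constants deteriorate quickly as the noise decreases or, in (1) and (2), as the dimension grows.

We do not claim that the Sobolev exponent for (1) is optimal. Our lower bound uses hidden variables and the stronger benchmark, so it does not contradict the statements in [1]. Finally, we do not adopt the cost condition of [1]. As printed, it bounds cost differences by squared distances, which forces the costs to be constant.

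## Methods

### Overview

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Densities on tori are taken with respect to the uniform probability measure. Outputs lie in $\mathbb T^{d_y}$, and inputs lie in a nonempty compact set $\mathcal U\subseteq\mathbb T^{d_u}$.

A *system* $M$ consists of a standard probability space $(\mathcal X,\nu)$ and a measurable transition density $k$. Given the past and $u_t$, the pair $(x_{t+1},y_{t+1})$ has law

$$k(x',y'\mid X_t,s_t)\,\nu(dx')\,dy'.$$

The learner knows none of $\mathcal X$, $\nu$ and $k$. The initial measured history is given, and the initial hidden history has an arbitrary unknown law.

The costs $C_t:\mathbb T^{d_y}\times\mathcal U\to[0,1]$ are continuous and known in advance. A *causal policy* chooses $u_t$ from the outputs up to time $t$, the earlier inputs and private randomness. For such a policy $\pi$, which may depend on the true system, define

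$$\mathrm{Regret}^\pi(T)=\sum_{t=0}^{T-1}C_t(y_t,u_t)-\sum_{t=0}^{T-1}C_t(y^\pi_t,u^\pi_t).$$

The two trajectories may be coupled in any way. For the model of [1] with periodic $F$ and periodic costs, the MPC benchmark is such a policy. Indeed, a policy that knows $F$ can sample the real outputs given their values modulo $2\pi$.

We group time into blocks of $h$ steps. Set

$$o_j=(u_{t-1},y_t)_{(j-1)h<t\le jh},\qquad \mathbf x_j=X_{jh},\qquad c_j=\sum_{(j-1)h\le t<jh}C_t(y_t,u_t).$$

The block cost $c_j\in[0,h]$ is a function of $(o_{j-1},o_j)$. The product of the $h$ transition densities in block $j$ is a kernel $W(o_{j-1},o_j)(\mathbf x_{j-1},\mathbf x_j)$. We regard it as an integral operator on $L^2(\nu^{\otimes h})$ and define

$$P_M(o_{0:n})=\langle 1,W(o_0,o_1)\cdots W(o_{n-1},o_n)1\rangle,\qquad q_j^M=\frac{P_M(o_{0:j})}{P_M(o_{0:j-1})}. \tag{3}$$

Suppose $\mathbf x_0\sim\nu^{\otimes h}$. Under any causal policy, conditionally on its randomness, $P_M$ is the density of the outputs. Likewise, $q_j^M$ is the conditional density of the outputs in block $j$.

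### Algorithm

The controller follows the optimistic maximum likelihood principle [9]. It uses a finite set $\mathcal N$ of systems, supplied by Proposition 3, and a threshold $\beta$. Both are fixed in Section S4. Let $J=\lceil T/h\rceil$, and set $C_t=0$ for $t\ge T$.

**Algorithm 1.** Divide the $J$ blocks into consecutive epochs of $H=\lceil\sqrt J\rceil$ blocks, the last possibly shorter. When epoch $i$ begins, after block $j$, do the following.

1. Keep every $M\in\mathcal N$ with $\log P_M(o_{0:j})\ge\max_{M'\in\mathcal N}\log P_{M'}(o_{0:j})-\beta$.
2. Among these, choose the system $M_i$ with the smallest optimal expected cost for the epoch, given $o_{0:j}$ and the prior $\mathbf x_0\sim\nu^{\otimes h}$.
3. Follow the optimal dynamic programming policy of $M_i$ until the epoch ends.

The plant is never reset, and no exploration noise is injected.

### Performance guarantees

We prove an approximation result for likelihoods, a regret bound and a lower bound. Table 1 places them among the closest earlier results.

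**Table 1 | Single-trajectory regret guarantees**

| Work | Hidden variables | Main conditions | Benchmark | Regret |
|---|---|---|---|---|
| [1] | None beyond the measured history | Sobolev dynamics; exciting, stabilizing planner | Same planner, true model | $\tilde O(\sqrt T+\epsilon'T)$ |
| [7] | Finite | Positive transitions; rank conditions | Optimal policy | $\tilde O(T^{2/3})$ |
| [8] | Finite | Positive transitions; known full-rank sensor | Optimal policy | $\tilde O(\sqrt T)$ |
| This work | Arbitrary | Torus; Assumptions 1 and 2(E) | Every causal policy | $\sqrt T e^{O(\mathcal L(T))}$ |

**Assumption 1.** For a known constant $b$, we have $b^{-1}\le k\le b$.

Let $(\phi_a)$ be the real Fourier basis in the measured variables. Its elements are $\cos\omega_a^\top(y',s)$ and $\sin\omega_a^\top(y',s)$ with integer frequencies $\omega_a$.

**Assumption 2.** We have $k(x',y'\mid X,s)=\sum_a\phi_a(y',s)\,k_a(x',X)$ with $|k_a|\le\kappa_a$. The numbers $\kappa_a>0$ are known and satisfy one of the following conditions.

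- **(P)** $\sum_a\kappa_a^p<\infty$ for a known $p\in(0,1)$.
- **(E)** $\kappa_a=Ae^{-\gamma\|\omega_a\|_1}$ for some $A,\gamma>0$.

The functions $k_a$ need only be measurable. Assumption 2 makes the likelihoods continuous in the measured variables. By compactness, the dynamic programs in Algorithm 1 therefore have measurable minimizers.

Let $\mathcal M$ be the class of systems satisfying both assumptions. Constants $C,c$, thresholds for "large", and $O(\cdot)$ and $o(\cdot)$ terms depend only on the parameters of this class.

**Proposition 3.** Let $n$ be large and $e^{-n}\le\epsilon\le1/8$. There is a linear space $\mathcal V$ of continuous functions of $o_{0:n}$ such that every $M\in\mathcal M$ has some $\tilde P_M\in\mathcal V$ with $|\tilde P_M-P_M|\le\epsilon P_M$ everywhere. Its dimension $D$ satisfies

$$\log D\le\frac{p}{1-p}\log\frac1\epsilon+o(n)\quad\text{under (P)},\qquad \log D\le\frac{Cn\log\log n}{\log n}\quad\text{under (E)}.$$

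There is also a set $\mathcal N\subset\mathcal M$ with $\log|\mathcal N|\le CnD$ such that every $M\in\mathcal M$ has some $M'\in\mathcal N$ with

$$|\log P_M(o_{0:j})-\log P_{M'}(o_{0:j})|\le4\epsilon\qquad\text{for all }j\le n\text{ and all }o_{0:j}.$$

**Theorem 4.** Suppose Assumptions 1 and 2 hold. Let $T$ be large and $0<\delta\le1/2$. For every $M\in\mathcal M$ and every causal policy $\pi$, with probability at least $1-\delta$, Algorithm 1 satisfies

$$\mathrm{Regret}^\pi(T)\le\begin{cases}T^{\frac12+\frac p{2-p}+o(1)}\log(1/\delta)&\text{under (P)},\\[2pt] \sqrt T\,e^{C\mathcal L(T)}\log(1/\delta)&\text{under (E)}.\end{cases}$$

**Corollary 5.** Suppose $\sigma$, $h$ and all dimensions are known. The following bounds hold for large $T$ and every causal $\pi$, with probability at least $1-\delta$.

(i) For (2) with arbitrary Borel maps $F$ and $g$, the regret is at most $\sqrt Te^{C\mathcal L(T)}\log(1/\delta)$.

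(ii) For (1), let $F$ be Borel with real-valued components and $\sup_X\|F(X,\cdot)\|_{W^{m,2}(\mathbb T^d)}\le R$. Suppose $R$ and the integer $m>3d/2$ are known. For each fixed $\varepsilon>0$, the algorithm can be tuned to have regret at most $T^{1/2+d/(2m-d)+\varepsilon}\log(1/\delta)$.

**Theorem 6.** Fix $\sigma>0$ and an integer $m\ge1$. Consider (2) with $h=2$, $z_t\in\mathbb T^4$ and $\mathcal U=\mathbb T$. Let $g$ be the last coordinate, and let $C_t(y,u)=(1-\cos y)/2$. There are constants $c,R>0$, depending only on $\sigma$ and $m$, with the following property.

For all large $T$ and every algorithm, there are a map $F$, an initial law and a periodic open-loop policy $\pi$ such that all derivatives of $F$ of orders $1,\dots,m$ are bounded by $R$ and

$$\mathbb E\,\mathrm{Regret}^\pi(T)\ge\sqrt T\,e^{c\mathcal L(T)}.$$

Taking $\delta=1/T$ in Corollary 5(i) shows that the minimax expected regret for these systems is $\sqrt Te^{\Theta(\mathcal L(T))}$, with or without the derivative bounds.

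## Supplementary Material

### S1. Preliminaries

Expand each of the $h$ factors of $W$ by Assumption 2. From now on, a *letter* $a$ is an $h$-tuple of Fourier indices, and $\phi_a$ and $\kappa_a$ denote the corresponding products. Then

$$W(o,o')=\sum_a\phi_a(o,o')K_a,\qquad|\phi_a|\le1,\qquad|K_a(\mathbf x,\mathbf x')|\le\kappa_a. \tag{4}$$

The functions $\phi_a$ do not depend on the system. The new sum $\sum_a\kappa_a^p$ is the $h$-th power of the old one. Under (E), it is at most $p^{-C}$ for every $0<p\le1/2$.

Fix $B\ge\max(2,b^h,\sum_a\kappa_a)$. Then

$$B^{-1}\le W\le B,\qquad B^{-1}\le q_j^M\le B,\qquad B^{-n}\le P_M(o_{0:n})\le B^n.$$

Integrating $P_M(o_{0:n})$ over the outputs of the last block, with its inputs fixed, gives $P_M(o_{0:n-1})$.

**Lemma S1.**

(a) Changing the law of $\mathbf x_0$ changes the likelihood by a factor of at most $B^2$. Moreover,

$$B^{-2}\le\frac{P_M(o_{0:n})}{P_M(o_{0:j})\,P_M(o_{j:n})}\le B^2.$$

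(b) For $j\ge n\ge2$,

$$\left|\log q_j^M-\log\frac{P_M(o_{j-n:j})}{P_M(o_{j-n:j-1})}\right|\le4(\log B)\tanh(\log B)^{n-2}.$$

*Proof.* (a) Any two values of the function $W(o_j,o_{j+1})\cdots W(o_{n-1},o_n)1$ have ratio at most $B^2$. The same holds for its averages under any two probability laws. This gives both claims.

(b) For positive functions, Hilbert's projective distance is $\log\sup(f/f')+\log\sup(f'/f)$. Birkhoff's theorem [11] states that a positive linear map whose image has projective diameter $\Delta$ contracts this distance by $\tanh(\Delta/4)$. Our kernels have $\Delta\le4\log B$.

Both predictors are averages of the positive function $W(o_{j-1},o_j)1$ under a law for $\mathbf x_{j-1}$. These two laws arise from laws for $\mathbf x_{j-n}$ by applying the same $n-1$ kernels and normalizing. After the first kernel their distance is at most $4\log B$, and each further kernel contracts it. Finally, the absolute log-ratio of two probability densities is at most their projective distance. ∎

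Fix a system and a last block $J'$. Let $V_j(o,\mu)$ be the optimal expected value of $c_{j+1}+\dots+c_{J'}$ when $o_j=o$ and $\mathbf x_j\sim\mu$. Let $\overline V_j$ and $\underline V_j$ be its supremum and infimum over $(o,\mu)$. Dynamic programming gives

$$\underline V_{j+1}\le V_j\le h+\overline V_{j+1}. \tag{5}$$

The next lemma uses concavity in the belief, a classical device in average-cost problems [12].

**Lemma S2.** For every $j$, we have $\overline V_j-\underline V_j\le hB^2$.

*Proof.* Call $r(o_{j+1},\mathbf x_{j+1})\ge0$ *admissible* if it integrates to one over the outputs and $\mathbf x_{j+1}$ under every causal choice of the inputs in the block. Let $U(r)$ be the infimum over policies of the expected value of $c_{j+2}+\dots+c_{J'}$ when block $j+1$ has density $r$. As an infimum of linear functionals, $U$ is concave. Conditioning on $o_{j+1}$ gives $\underline V_{j+1}\le U(r)\le\overline V_{j+1}$.

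Each pair $(o,\mu)$ induces an admissible $r$ with values in $[B^{-1},B]$, and $U(r)\le V_j(o,\mu)\le U(r)+h$. For two such densities $r$ and $r'$, we can write $r'=B^{-2}r+(1-B^{-2})r''$ with $r''$ admissible. Hence

$$U(r)-U(r')\le(1-B^{-2})\big(U(r)-U(r'')\big)\le(1-B^{-2})(\overline V_{j+1}-\underline V_{j+1}).$$

Thus $\overline V_j-\underline V_j\le h+(1-B^{-2})(\overline V_{j+1}-\underline V_{j+1})$. Backward induction from $V_{J'}=0$ finishes the proof. ∎

### S2. Proof of Proposition 3

For matrices of a fixed finite size, the span of the products in (3) can be bounded by counting monomials, as is done for matrix product states in [13]. To handle operators, we split off a low-rank part in the spirit of weak regularity [14] and treat each excursion from it as a new variable. The weighted truncation is related to the width estimates in [15].

Under (P), use the given $p$. Under (E), take $p=1/\log n$. Set

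$$\tau=\frac1{\log n},\qquad N=\lceil n^{1/4}\rceil,\qquad\rho_a=\min(1,\kappa_a/\tau),\qquad Z=1+\sum_a\rho_a^p,$$

$$G=\frac{\log(2/\epsilon)+n\log(1+2B\tau Z)}{1-p},\qquad r=\left\lceil\frac{2\log(2/\epsilon)+2n\log(2B^2)}{\log N}\right\rceil.$$

By (4), we have the absolutely convergent expansion

$$P_M(o_{0:n})=\sum_{a_1,\dots,a_n}\Big(\prod_{j=1}^n\phi_{a_j}(o_{j-1},o_j)\Big)\langle1,K_{a_1}\cdots K_{a_n}1\rangle. \tag{6}$$

**Step 1: discarding words of small weight.** Remove from (6) all words with $\prod_j\rho_{a_j}<e^{-G}$. Only finitely many words remain.

Call a letter *small* if $\kappa_a<\tau$. For such a letter $\kappa_a=\tau\rho_a$, so

$$\sum_{\text{small}}\kappa_a\le\sum_{\text{small}}\kappa_a\rho_a^{p-1}\le\tau Z.$$

Let $W^0$ be the part of (4) formed by the other letters. Pointwise, $|W^0|\le W+\tau Z$.

Whether a word is removed depends only on the positions and values of its small letters. We may therefore sum over the other letters, obtaining factors $W^0$, before taking absolute values. Every removed word satisfies $1\le e^{-(1-p)G}\prod_j\rho_{a_j}^{p-1}$. Write $W_j$ for the $j$-th kernel, and integrate over $\mathbf x_0,\dots,\mathbf x_n$. The removed part has absolute value at most

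$$e^{-(1-p)G}\int\prod_{j=1}^n\Big(|W_j^0|+\sum_{\text{small}}\kappa_a\rho_a^{p-1}\Big)\le e^{-(1-p)G}\int\prod_{j=1}^n(W_j+2\tau Z).$$

Since $W_j\ge1/B$, this is at most $e^{-(1-p)G}(1+2B\tau Z)^nP_M=\epsilon P_M/2$.

**Step 2: limiting excursions from the dominant directions.** The Hilbert–Schmidt norm of $K_a$ is at most $\kappa_a$. Hence $S=\sum_aK_a^*K_a/\kappa_a$ is a positive operator with trace at most $B$.

Let $\Pi$ be the orthogonal projection onto the span of the constant function and the top $N-1$ eigenvectors of $S$. Put $Q=I-\Pi$. Then $\langle Qv,SQv\rangle\le(B/N)\|v\|^2$. The bound $\|K_a\|\le\kappa_a$ and the Cauchy–Schwarz inequality give

$$\sum_a\|K_a\Pi v\|\le B\|v\|,\qquad\sum_a\|K_aQv\|\le\Big(\sum_a\kappa_a\Big)^{1/2}\langle Qv,SQv\rangle^{1/2}\le\frac B{\sqrt N}\|v\|. \tag{7}$$

In each retained word, insert $I=\Pi+Q$ between consecutive operators. Consider a pattern $(R_1,\dots,R_{n-1})\in\{\Pi,Q\}^{n-1}$ with $i$ copies of $Q$. Summing over $a_1$, then $a_2$, and so on, (7) gives

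$$\sum_{a_1,\dots,a_n}|\langle1,K_{a_1}R_1\cdots R_{n-1}K_{a_n}1\rangle|\le B^nN^{-i/2}.$$

Remove all patterns with $i>r$. This changes the sum by at most

$$(2B)^nN^{-r/2}\le(2B^2)^nN^{-r/2}P_M\le\epsilon P_M/2.$$

Let $\tilde P_M$ be what remains. Then $|\tilde P_M-P_M|\le\epsilon P_M$.

**Step 3: a space common to all systems.** Take an orthonormal basis $v_1=1,v_2,\dots,v_N$ of the range of $\Pi$, padded with zero vectors if necessary. For $i,i'\le N$ and a word $w=(w_1,\dots,w_l)$ with $l\ge1$, define

$$\theta(i,i',w)=\langle v_i,K_{w_1}QK_{w_2}\cdots QK_{w_l}v_{i'}\rangle.$$

Expand each $\Pi$ as $\sum_iv_i\langle v_i,\cdot\rangle$. This writes $\tilde P_M$ as a polynomial of degree at most $n$ in the numbers $\theta(i,i',w)$.

The coefficient of a formal monomial is the sum of $\prod_j\phi_{a_j}(o_{j-1},o_j)$ over the retained words, patterns and indices that produce it. This function does not depend on $M$. Let $\mathcal V$ be the span of these coefficients. Its dimension is at most the number of monomials that occur.

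**Step 4: counting monomials.** Give the variable $\theta(i,i',w)$ the weight

$$\lambda=(2Z)^{1-l}\prod_{j=1}^l\rho_{w_j}^p\in(0,1].$$

The weights of all variables sum to at most $N^2\sum_{l\ge1}Z^l(2Z)^{1-l}=2N^2Z$.

Extend weights multiplicatively to monomials. A monomial that occurs comes from a retained word and has at most $r$ copies of $Q$. Its weight is therefore at least $e^{-pG}(2Z)^{-r}$.

Put $x=n/(n+1)$, so that $x^{-n}\le e$. Bernoulli's inequality gives $(1-\lambda x)^{-1}\le(1-x)^{-\lambda}$. The total weight of all monomials of degree at most $n$ is thus at most

$$x^{-n}\prod_{\text{variables}}(1-\lambda x)^{-1}\le e\,(n+1)^{2N^2Z}.$$

It follows that

$$\log D\le1+pG+r\log(2Z)+2N^2Z\log(n+1). \tag{8}$$

In both cases, $Z\le1+\tau^{-p}\sum_a\kappa_a^p\le(\log n)^C$ and $r=O(n/\log n)$. The last two terms of (8) are therefore $O(n\log\log n/\log n)$.

Under (P), we have $\tau Z\to0$, so $pG=\frac p{1-p}\log(1/\epsilon)+o(n)$. Under (E), we have $G=O(n\log\log n)$, so $pG=O(n\log\log n/\log n)$. This proves the dimension bounds.

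**Step 5: the finite set.** The functions $\tilde P_M$ lie in the ball of radius $2B^n$ in $(\mathcal V,\|\cdot\|_\infty)$. Choose $\mathcal N$ so that its functions form a maximal $\epsilon B^{-n}$-separated subset of them. Comparing volumes gives $|\mathcal N|\le(1+4B^{2n}/\epsilon)^D$.

Each $M$ has some $M'\in\mathcal N$ with $|\tilde P_M-\tilde P_{M'}|\le\epsilon B^{-n}$. Then $(1-\epsilon)P_M\le(1+2\epsilon)P_{M'}$, and the same holds with $M$ and $M'$ exchanged. Hence $|\log P_M-\log P_{M'}|\le4\epsilon$ for $j=n$. Integrating out the last outputs gives the bound for $j<n$. ∎

### S3. From past fit to future accuracy

A predictor is a ratio of two likelihoods, so Proposition 3 does not make it linear. We first divide $\mathcal M$ into cells on which the denominators are comparable.

**Lemma S3.** For large $n$, there is a partition of $\mathcal M$ into at most $e^{\sqrt n}$ cells with the following property. If $M$ and $M'$ share a cell, then

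$$P_M(o_{0:j})\le\Lambda P_{M'}(o_{0:j})\quad\text{for all }j\le n,\qquad\text{where }\Lambda=e^{Cn/\log n}.$$

*Proof.* Apply Proposition 3 with length $n_0=\lceil\log n\rceil$ and accuracy $1/8$. The resulting finite set has log-cardinality at most $Cn_0e^{o(n_0)}\le\sqrt n$. Assign each system to an approximating element, and let the cells be the fibers of this assignment.

Within a cell, log-likelihoods of at most $n_0$ transitions differ by at most $1$. Cut a longer window into at most $\lceil n/n_0\rceil$ such pieces. By Lemma S1(a), the log-likelihoods differ by at most $(1+4\log B)\lceil n/n_0\rceil$. ∎

Now fix $n\ge\log J$ and $\epsilon$ as in Proposition 3, such that the error in Lemma S1(b) is at most $\epsilon$. Fix $M_\circ\in\mathcal M$ and any sequence $o_{0:J}$. Put

$$Z_j(M)=\log(q_j^M/q_j^{M_\circ}),$$

so that $|Z_j(M)|\le2\log B$. Let $I_i$ be the set of blocks in epoch $i$. The next proof adapts the elliptical potential argument for linear bandits [16].

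**Lemma S4.** Let $\beta'\ge1+J\epsilon^2$. Suppose the systems $M_i\in\mathcal M$ satisfy $\sum_{j<\min I_i}Z_j(M_i)^2\le\beta'$ for every $i$. Then

$$\sum_i\sum_{j\in I_i}|Z_j(M_i)|\le Ce^{\sqrt n}\Lambda^2\big(HnD+\sqrt{\beta'nDJ}\big).$$

*Proof.* The blocks $j<n$ contribute at most $Cn$, and we omit them below. Fix a cell and a member $M_c$ of it.

For $f\in\mathcal V$, let $f^-$ be its integral over the outputs of the last block, with the inputs of that block fixed at some value. Define the linear functional

$$\psi_j(f)=\frac{f(o_{j-n:j})/q_j^{M_\circ}-f^-(o_{j-n:j-1})}{P_{M_c}(o_{j-n:j-1})}.$$

For $M$ in the cell, Proposition 3 and Lemma S1(b) give

$$\psi_j(\tilde P_M)=\frac{P_M(o_{j-n:j-1})}{P_{M_c}(o_{j-n:j-1})}\big(e^{Z_j(M)}-1+O(\epsilon)\big).$$

The first factor lies in $[\Lambda^{-1},\Lambda]$. Since $Z_j$ is bounded,

$$|\psi_j(\tilde P_M)|\le C\Lambda(|Z_j(M)|+\epsilon),\qquad|Z_j(M)|\le C(\Lambda|\psi_j(\tilde P_M)|+\epsilon). \tag{9}$$

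By Auerbach's lemma, $(\mathcal V,\|\cdot\|_\infty)$ has a basis of unit vectors whose coordinate functionals have norm one. The coordinates of $\tilde P_M$ are then at most $2B^n$ in absolute value, and so are the values of $\psi_j$ on the basis. After rescaling, we can write

$$\psi_j(\tilde P_M)=\theta_M^\top w_j,\qquad\|\theta_M\|_2\le1,\qquad\|w_j\|_2\le4DB^{2n}.$$

Let $\Sigma_i=I+\sum_{n\le j<\min I_i}w_jw_j^\top$, and let the final matrix include all blocks up to $J$. Since $\log J\le n$ and $\log D=O(n)$, every $\log\det\Sigma_i$ is at most $\Gamma=CnD$. If $M_i$ belongs to the cell, the hypothesis and (9) give

$$\theta_{M_i}^\top\Sigma_i\theta_{M_i}\le C\Lambda^2\beta'.$$

The determinant more than doubles in at most $\Gamma/\log2$ epochs. These contribute at most $CH\Gamma$. In every other epoch, the inequality $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$ gives

$$\sum_{j\in I_i}w_j^\top\Sigma_i^{-1}w_j\le\frac{\det\Sigma_{i+1}}{\det\Sigma_i}-1\le2\log\frac{\det\Sigma_{i+1}}{\det\Sigma_i}.$$

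Sum over those of these epochs for which $M_i$ lies in the cell. By Cauchy–Schwarz, the sum of $|\psi_j(\tilde P_{M_i})|$ over their blocks is at most $C\Lambda\sqrt{\beta'\Gamma J}$. Apply the second inequality in (9), use $J\epsilon\le\sqrt{J\beta'}$, and sum over the cells. ∎

### S4. Proof of Theorem 4

Take $\epsilon=T^{-(1-p)/(2-p)}$ under (P) and $\epsilon=T^{-1/2}$ under (E). Take $n=\lceil C_1\log T\rceil$, with $C_1\ge1$ large enough that the error in Lemma S1(b) is at most $T^{-1/2}$. Let $D$ and $\mathcal N$ come from Proposition 3. For a sufficiently large $C_2$, set

$$\beta=C_2\big(nD+T\epsilon^2+\log(1/\delta)\big).$$

**Step 1: replacing the true system.** Let $M_*$ be the true system, and let $M_\circ\in\mathcal N$ approximate it. Proposition 3 and Lemma S1(b) give $|Z_j(M_*)|\le10\epsilon$ for all $j$ and all data.

Fix any causal policy. Let $\mathbb P_*$ be the true law of the measured trajectory. Let $\mathbb P_\circ$ be its law under $M_\circ$, started from the reference prior. By Lemma S1(a),

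$$\frac{d\mathbb P_*}{d\mathbb P_\circ}\le B^2\prod_{j\le J}e^{Z_j(M_*)}.$$

Under $\mathbb P_\circ$, each factor has conditional mean one and conditional second moment at most $1+C\epsilon^2$. By Cauchy–Schwarz, every event $E$ satisfies

$$\mathbb P_*(E)\le B^2e^{CJ\epsilon^2}\,\mathbb P_\circ(E)^{1/2}. \tag{10}$$

Define $\delta_0$ by $B^2e^{CJ\epsilon^2}\sqrt{2\delta_0}=\delta/2$. For large $C_2$, we have $\beta\ge2\log(|\mathcal N|/\delta_0)$. Steps 2–4 take place under $\mathbb P_\circ$.

**Step 2: confidence sets.** For each $M\in\mathcal N$, the running product

$$\prod_j\frac{1+e^{Z_j(M)}}2=\exp\sum_j\Big(\frac{Z_j(M)}2+\log\cosh\frac{Z_j(M)}2\Big)$$

is a nonnegative martingale with mean one. On $|z|\le2\log B$, we have $\log\cosh(z/2)\ge cz^2$. By Ville's maximal inequality and a union bound, with probability at least $1-\delta_0$,

$$\frac12\sum_{j\le j'}Z_j(M)+c\sum_{j\le j'}Z_j(M)^2\le\frac\beta2\qquad\text{for all }M\in\mathcal N\text{ and }j'\le J.$$

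On this event, $\sum_{j\le j'} Z_j(M)\le\beta$ for every $M$, so the algorithm always keeps $M_\circ$. Any kept system has $\sum_{j\le j'} Z_j(M)\ge-\beta$, and therefore $\sum_{j\le j'} Z_j(M)^2\le\beta/c$. Lemma S4 now gives

$$\sum_i\sum_{j\in I_i}|Z_j(M_i)|\le Ce^{\sqrt n}\Lambda^2\beta\sqrt T. \tag{11}$$

**Step 3: the learner's cost.** For each epoch, take the value $\underline V$ of $M_\circ$ at its start, with the end of the epoch as the last block. Let $v$ be the sum of these values. It is deterministic.

Within epoch $i$, let $V_j$ be the optimal remaining cost under $M_i$ at the observed history. Put $Y_j=c_j+V_j-V_{j-1}$. By (5) and Lemma S2, $|Y_j|\le h+hB^2$.

The cost of the epoch equals its initial value plus $\sum_{j\in I_i}Y_j$. When $M_\circ$ is kept, the choice of $M_i$ and Lemma S2 bound that initial value by the corresponding term of $v$ plus $hB^2$.

The learner acts optimally for $M_i$, so $Y_j$ has conditional mean zero under $M_i$. Equivalently, $e^{Z_j(M_i)}Y_j$ is a bounded martingale difference under $\mathbb P_\circ$. Moreover,

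$$Y_j=e^{Z_j(M_i)}Y_j+(1-e^{Z_j(M_i)})Y_j\le e^{Z_j(M_i)}Y_j+C|Z_j(M_i)|.$$

There are $O(\sqrt T)$ epochs. By Azuma's inequality and (11), with probability at least $1-2\delta_0$,

$$\sum_jc_j\le v+Ce^{\sqrt n}\Lambda^2\beta\sqrt T. \tag{12}$$

**Step 4: the benchmark's cost.** Along the trajectory of $\pi$, define $Y_j$ in the same way with the value functions of $M_\circ$. These variables are bounded and have nonnegative conditional means, by optimality. By Azuma's inequality, with probability at least $1-\delta_0$,

$$\sum_jc_j^\pi\ge v-C\sqrt{T\beta}. \tag{13}$$

**Step 5: conclusion.** By (10), each of (12) and (13) fails under the true system with probability at most $\delta/2$. Hence, for any coupling and with probability at least $1-\delta$,

$$\mathrm{Regret}^\pi(T)\le\sqrt T\,e^{Cn/\log n}\big(nD+T\epsilon^2+\log(1/\delta)\big).$$

Under (P), we have $D\le T^{p/(2-p)+o(1)}$ and $T\epsilon^2=T^{p/(2-p)}$. Under (E), we have $D\le e^{C\mathcal L(T)}$ and $T\epsilon^2=1$. Since $n/\log n=O(\log T/\log\log T)$, both bounds follow. ∎

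### S5. Proof of Corollary 5

Let $\varphi(z)=\sum_je^{-\sigma^2\|j\|^2/2}e^{ij^\top z}$ be the density of Gaussian noise modulo $2\pi$, in the appropriate dimension. It is continuous and positive. In both cases we take $\nu$ uniform, and Assumption 1 follows from the formulas below.

(i) Take $x_t=(z_t,\tilde u_{t-1})$. Then

$$k=\varphi(\tilde u_t-u_t)\,\varphi(z_{t+1}-F(\cdots))\,\varphi(y_{t+1}-g(z_{t+1})).$$

All arguments of $F$ and $g$ are hidden. The Fourier coefficients of $k$ in the measured variables are therefore at most $Ce^{-\sigma^2\|\omega\|^2/2}$, for every $F$ and $g$. Thus (E) holds.

(ii) Here

$$k=\sum_{j=(j_x,j_y)}e^{-\sigma^2\|j\|^2/2}\,e^{ij^\top(x',y')}\,e^{-ij^\top F(X,s)}.$$

Since $m>d/2$, the Sobolev bound gives $\|F\|_\infty\le CR$. The Gagliardo–Nirenberg–Moser inequality [17] bounds the $L^2$ norm of a product of $l$ derivatives of $F(X,\cdot)$, of total order at most $m$, by $C\|F\|_\infty^{l-1}\|F(X,\cdot)\|_{W^{m,2}}$. With the chain rule, it gives

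$$\|e^{-ij^\top F(X,\cdot)}\|_{W^{m,2}}\le C(1+\|j\|)^m.$$

After summing over $j_x$, the coefficient of $k$ at frequency $(j_y,\omega)$ is at most $Ce^{-\|j_y\|}(1+\|\omega\|)^{-m}$. Thus (P) holds for every $p\in(d/m,1)$. As $p$ decreases to $d/m$, the quantity $p/(2-p)$ decreases to $d/(2m-d)$. ∎

### S6. Proof of Theorem 6

We construct a combination lock, a standard source of lower bounds under partial observation [18]. Here a weak signal reaches the sensor only after passing through $l$ stages, each of which responds to inputs near a secret value. The task is to realize this with fixed noise, fixed dimension and bounded derivatives.

**Ingredients.** Put $c_0=e^{-\sigma^2/2}$. For a large integer $l$, let $N=\lfloor\sqrt{\log l}\rfloor$ and

$$\Psi(u)=\Big|\frac1N\sum_{j=0}^{N-1}e^{iju}\Big|^2.$$

Then $0\le\Psi\le1$, $\Psi(0)=1$, and $\Psi$ has mean $1/N$. Its Fourier coefficients are nonnegative and sum to one.

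The secret is $a=(a_1,\dots,a_l)\in\mathbb T^l$. Put $\iota=N^{-m}e^{-\sigma^2N^2/2}$. Let $\chi_i$ be the real trigonometric polynomial with

$$\mathbb E\,\chi_i(u+\xi_t)=\iota\,\Psi(u-a_i).$$

It is obtained by multiplying the $j$-th Fourier coefficient of the right side by $e^{\sigma^2j^2/2}$. Hence $\chi_i$ and its first $m$ derivatives are bounded by one.

Divide $[0,2\pi]$ into $l$ equal arcs. Let $f_1,\dots,f_l$ be rescaled copies of a fixed nonzero smooth bump with values in $[0,1]$, supported in the interiors of these arcs. Their supports are disjoint, and they vanish at $0$. Their derivatives of order $j\le m$ are $O(l^j)$, and $\mu_i:=\int f_i^2\varphi\ge c/l$.

For $|\lambda|\le1/2$, define $\Theta(\alpha',\lambda)\in\mathbb T$ by

$$\Theta+\lambda\sin\Theta=\int_0^{\alpha'}\varphi(w)\,dw,$$

where $dw$ is ordinary length. The map $\Theta$ is smooth. If $\alpha'$ has density $\varphi$, the right side is uniform on $\mathbb T$, so $\Theta$ has density $1+\lambda\cos\theta$.

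**The system.** Write $z=(\alpha,\alpha',\zeta,\vartheta)$. For $0<\eta\le l^{-m}/2$, set

$$A_t=f_1(\alpha_t)\chi_1(\tilde u_t)+\sin\zeta_t\sum_{i=2}^lf_i(\alpha_t)f_{i-1}(\alpha_{t-1})\chi_i(\tilde u_t),$$

$$F=\Big(0,\ 0,\ \arcsin(\eta A_t),\ \Theta\big(\alpha'_t,\ \eta f_l(\alpha_{t-1})\sin\zeta_t\big)\Big).$$

Disjointness of the supports gives $|A_t|\le1$. It also shows that the derivatives of $F$ of orders $1,\dots,m$ are bounded by a constant depending only on $m$ and $\sigma$. Let $\alpha'_0$ have density $\varphi$, and set all other initial variables to zero.

**The likelihood.** Fix the inputs. Given the paths of $\alpha$ and $\zeta$, the outputs are independent, and $y_{t+1}$ has density

$$1+c_0^2\eta f_l(\alpha_{t-1})\sin\zeta_t\cos y_{t+1}.$$

Let $L_t$ be the product of these densities for $y_1,\dots,y_t$. Taking expectations over the hidden noises only, put

$$P_t=\mathbb EL_t,\qquad E_i(t)=\mathbb E[L_tf_i(\alpha_{t-1})\sin\zeta_t].$$

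Then $P_t$ is the likelihood, $E_i(0)=E_i(1)=0$, and

$$P_{t+1}=P_t+c_0^2\eta E_l(t)\cos y_{t+1}.$$

Let $t\ge2$. Integrating out the fresh noise in $\zeta_t$ replaces $\sin\zeta_t$ by $c_0\eta A_{t-1}$. Multiplication by $f_i(\alpha_{t-1})$ then selects the $i$-th term of $A_{t-1}$.

For $i\ge2$, this term contains $f_{i-1}(\alpha_{t-2})$. Since $f_{i-1}f_l=0$, we may replace $L_t$ by $L_{t-1}$. For every $i$, the variables $\alpha_{t-1}$ and $\xi_{t-1}$ are independent of each other and of the remaining factors. Therefore

$$E_i(t)=c_0\eta\iota\mu_i\,\Psi(u_{t-1}-a_i)\times\begin{cases}E_{i-1}(t-1),&i\ge2,\\ P_t,&i=1.\end{cases}$$

Define

$$\Delta=c_0^2\eta\prod_{i=1}^l(c_0\eta\iota\mu_i),\qquad G_t=\prod_{i=1}^l\Psi(u_{t-l+i-1}-a_i),\qquad R_t=\frac{P_{t-l+1}}{P_t}$$

for $t>l$, and set $G_t=0$ and $R_t=1$ for $t\le l$. Iterating the recursion shows that, under any causal policy, the conditional density of $y_{t+1}$ is

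$$P_{t+1}/P_t=1+\Delta G_tR_t\cos y_{t+1}. \tag{14}$$

If $l\Delta\le1/10$, then $R_t\in[1/2,2]$ for all $t$. This follows by induction, since $R_t^{-1}$ is a product of fewer than $l$ earlier factors (14), each lying in $[1-2\Delta,1+2\Delta]$.

**Parameters.** We have $\iota\ge l^{-C}$. Hence, at $\eta=l^{-m}/2$, we have $\Delta\ge l^{-C_3l}$ for some constant $C_3\ge1$. Take

$$l=\left\lfloor\frac{\log T}{4C_3\log\log T}\right\rfloor.$$

Then $l^{-C_3l}\ge T^{-1/4}$ and $N^l=T^{o(1)}$. For large $T$, we can therefore decrease $\eta$ until

$$\Delta=\frac{N^{l/2}}{16\,l\sqrt T}.$$

In particular, $l\Delta\le1/10$.

**Regret.** Put $S=\sum_{t\le T-2}G_t\in[0,T]$. By (14), the expected total cost equals a constant minus $\frac\Delta4\mathbb E\sum_{t\le T-2}G_tR_t$. The subtracted amount, which we call the saving, lies between $\Delta\,\mathbb ES/8$ and $\Delta\,\mathbb ES/2$.

Let $\pi$ repeat the inputs $a_1,\dots,a_l$ periodically. It has $S\ge T/l-3$, so for large $T$ its saving is at least $\Delta T/(10l)$.

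Now fix an algorithm, and let $\mathbb P_a$ be the law of its trajectory under the secret $a$. Let $\mathbb P_0$ be the law when the outputs are independent and uniform. This law does not depend on $a$, so averaging over uniform $a$ gives

$$\int\mathbb E_0S\,da\le TN^{-l}.$$

For $|x|\le1/2$, the mean of $-\log(1+x\cos y)$ over $y$ is at most $x^2$. The chain rule for relative entropy, (14) and $G_t^2\le G_t$ yield

$$\int\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)\,da\le4\Delta^2TN^{-l}=\frac1{64l^2}.$$

By the inequalities of Pinsker and Jensen, for large $T$,

$$\int\mathbb E_aS\,da\le TN^{-l}+\frac T{\sqrt{128}\,l}\le\frac T{10l}.$$

For some secret, the algorithm's saving is therefore at most $\Delta T/(20l)$. For that secret,

$$\mathbb E\,\mathrm{Regret}^\pi(T)\ge\frac{\Delta T}{20l}=\frac{\sqrt T\,N^{l/2}}{320\,l^2}.$$

Finally, $\log N=(\tfrac12+o(1))\log\log\log T$. The right side is thus at least $\sqrt Te^{c\mathcal L(T)}$. ∎

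## References

1. Lale, S., Renn, P. I., Azizzadenesheli, K., Hassibi, B., Gharib, M. & Anandkumar, A. FALCON: Fourier adaptive learning and control for disturbance rejection under extreme turbulence. *npj Robotics* (2024). doi:10.1038/s44182-024-00013-0.
2. Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M. & Sun, W. Information theoretic regret bounds for online nonlinear control. *NeurIPS* (2020).
3. Sukhija, B. et al. NeoRL: Efficient exploration for nonepisodic RL. arXiv:2406.01175 (2024).
4. Wang, J., Lee, B. D., Ziemann, I. & Matni, N. Logarithmic regret for nonlinear control. arXiv:2501.10261 (2025).
5. Muehlebach, M., He, Z. & Jordan, M. I. The sample complexity of online reinforcement learning: A multi-model perspective. arXiv:2501.15910 (2025).
6. Hu, H. & Simchi-Levi, D. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045 (2026).
7. Xiong, Y., Chen, N., Gao, X. & Zhou, X. Sublinear regret for learning POMDPs. arXiv:2107.03635 (2021).
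8. Russo, A., Metelli, A. M. & Restelli, M. Achieving $\tilde O(\sqrt T)$ regret in average-reward POMDPs with known observation models. *AISTATS* (2025).
9. Liu, Q., Chung, A., Szepesvári, C. & Jin, C. When is partially observable reinforcement learning not scary? *COLT* (2022).
10. Jordan, P. & Kamgarpour, M. Model-based learning of near-optimal finite-window policies in POMDPs. arXiv:2604.01024 (2026).
11. Birkhoff, G. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* **85**, 219–227 (1957).
12. Platzman, L. K. Optimal infinite-horizon undiscounted control of finite probabilistic systems. *SIAM J. Control Optim.* **18**, 362–380 (1980).
13. Navascués, M. & Vértesi, T. Bond dimension witnesses and the structure of homogeneous matrix product states. *Quantum* **2**, 50 (2018).
14. Frieze, A. & Kannan, R. Quick approximation to matrices and applications. *Combinatorica* **19**, 175–220 (1999).
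15. Cohen, A. & DeVore, R. Kolmogorov widths under holomorphic mappings. *IMA J. Numer. Anal.* **36**, 1–12 (2016).
16. Abbasi-Yadkori, Y., Pál, D. & Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS* (2011).
17. Moser, J. A rapidly convergent iteration method and non-linear partial differential equations I. *Ann. Scuola Norm. Sup. Pisa* **20**, 265–315 (1966).
18. Krishnamurthy, A., Agarwal, A. & Langford, J. PAC reinforcement learning with rich observations. *NeurIPS* (2016).
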